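# A Short Proof of the Strong Approximation for the Weighted k-Nearest Neighbor Density Estimate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Biau, Chazal, Cohen-Steiner, Devroye and Rodríguez showed that the error of their weighted $k$-nearest neighbor density estimate is the sum of a Gaussian term, an explicit bias and a negligible remainder. We give a short and elementary proof under the same hypotheses. The estimate is written exactly as the product of a distribution-free variable and a local average of the density. One moment generating function gives the fluctuations of the first factor, and the law of large numbers gives the bias of the second. The remainder comes out negligible in every $L^r$, so the expansion of the mean square error follows at once.

*Index Terms* — Density estimation, $k$-nearest neighbor estimate, weighted estimate, order statistics, central limit theorem, strong approximation.

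*2020 Mathematics Subject Classification*: 62G07, 62G20, 62G30.

## 1 Introduction and motivations

Averages of nearest neighbor distances are a basic tool for recovering the shape of a noisy point cloud. With this application in view, Biau, Chazal, Cohen-Steiner, Devroye, and Rodríguez [2] studied a weighted form of the density estimate of Loftsgaarden and Quesenberry [7]. Their main result [2, Theorem 3.3] is a Gaussian approximation of the pointwise error. It allows a general weighting measure and any number of neighbors $k_n$ with $k_n\to\infty$ and $k_n/n\to0$, and it asks for smoothness at one point only.

Limit laws had been obtained earlier in narrower settings. Moore and Yackel [8] treated the unweighted estimate when the bias is negligible. Bhattacharya and Mack [1] viewed that estimate as a process indexed by $k$. Rodríguez [9, Theorem 5] states a central limit theorem for weights given by a density, when $k_n$ is of order $n^{4/(d+4)}$. The monograph of Biau and Devroye [3] gives a general account of nearest neighbor estimates, weighted ones included. The only proof of the full statement that we know of is the one in [2].

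That proof works with the reciprocal of the estimate. It inverts the distribution function of the distances to second order, applies Donsker's theorem and the Komlós–Major–Tusnády approximation to the resulting sums, and then inverts the expansion to return to the estimate. The reciprocal need not be integrable. To reach the mean square error, some ten remainder terms are therefore tracked together with their moments, and a truncation is introduced and later removed.

The proof below needs no quantile expansion, invariance principle or truncation. It rests on an exact factorization, which separates noise from bias before any approximation is made, and on a deterministic inequality, which controls the bias for balls of every size. There are two remainder terms, both explicit.

Several ingredients are borrowed. For the unweighted estimate, dividing and multiplying by the probability of the nearest neighbor ball is a classical device that goes back to [7]; see Zhao and Lai [10, Appendix A] for a recent use. The reduction of linear combinations of order statistics to sums of exponential variables is also classical (Chernoff, Gastwirth, and Johns [5]), and Hecker [6] characterized asymptotic normality in the uniform case. This reduction, the Riemann sum for the variance and the Taylor computation on a ball all appear in [2]. The Gaussian variable is produced by the usual quantile transform. Only textbook facts are used without proof.

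Section 2 presents the factorization, Section 3 states the results, and Section 4 contains the proofs.

## 2 Connection with uniform order statistics

Consider an i.i.d. sample $\mathbf X_1,\dots,\mathbf X_n$ with density $f$ on Euclidean $\mathbb R^d$, and fix $\mathbf x\in\mathbb R^d$. Write $\mathbf X_{(j)}(\mathbf x)$ for the $j$-th closest observation to $\mathbf x$, and $V_d=\pi^{d/2}/\Gamma(1+d/2)$ for the volume of the unit ball. The $j$-th nearest neighbor ball has volume
$$Y_j=V_d\|\mathbf X_{(j)}(\mathbf x)-\mathbf x\|^d ,$$
and $0<Y_1\le\dots\le Y_n$ almost surely.

Let $\nu$ be a probability measure on $[0,1]$ with $\nu(\{0\})=0$, and put $\Phi(t)=\nu([0,t])$. For an integer $k=k_n\in\{1,\dots,n\}$, set
$$p_j=\Phi\Big(\frac jk\Big)-\Phi\Big(\frac{j-1}k\Big)\quad(1\le j\le k),\qquad m=\sum_j j\,p_j .$$
Sums over $j$ always run from $1$ to $k$, and the dependence of $Y_j$, $p_j$ and $m$ on $n$ is left implicit. The estimate of [2] is
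$$f_n(\mathbf x)=\frac{m}{n\sum_j p_jY_j}.$$

Let $F(y)$ be the integral of $f$ over the ball of center $\mathbf x$ and volume $y$. This is the distribution function of $V_d\|\mathbf X_1-\mathbf x\|^d$, and it is continuous. Hence the variables $U_j=F(Y_j)$, $1\le j\le n$, are the order statistics of $n$ independent uniform variables on $[0,1]$. Dividing and multiplying by $\sum_jp_jU_j$ gives
$$f_n(\mathbf x)=L_nA_n,\qquad L_n=\frac{m}{n\sum_jp_jU_j},\qquad A_n=\frac{\sum_jp_jF(Y_j)}{\sum_jp_jY_j}.\tag{2.1}$$

The law of $L_n$ does not depend on $f$, $\mathbf x$ or $d$. The factor $A_n$ is a convex combination, with weights proportional to $p_jY_j$, of the averages $F(Y_j)/Y_j$ of $f$ over the first $k$ nearest neighbor balls. Any bound on these averages therefore passes to $A_n$, however large the volumes $Y_j$ may be.

## 3 Some asymptotic results

From now on, $k_n\to\infty$ and $k_n/n\to0$. We first record consistency, which is a by-product of (2.1) and is not needed for the main theorem.

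**Theorem 3.1** *For Lebesgue-almost every $\mathbf x$ and every $r\ge1$, we have $\mathbb E|f_n(\mathbf x)-f(\mathbf x)|^r\to0$.*

This contains the convergence statements of [2, Theorems 3.1 and 3.2].

For the main theorem, $f$ is assumed twice differentiable at $\mathbf x$, with Hessian matrix $H$. As in [2], this is used only through the expansion
$$f(\mathbf x+\mathbf z)=f(\mathbf x)+\nabla f(\mathbf x)^T\mathbf z+\tfrac12\mathbf z^TH\mathbf z+\mathrm o(\|\mathbf z\|^2)\quad\text{as }\mathbf z\to\mathbf 0.\tag{3.1}$$
Define
$$v^2=\frac{\int_0^1(1-\Phi(t))^2\,\mathrm dt}{\big[\int t\,\nu(\mathrm dt)\big]^2},\qquad b=\frac{\int t^{1+2/d}\,\nu(\mathrm dt)}{\int t\,\nu(\mathrm dt)},$$
and
$$c(\mathbf x)=\frac{\operatorname{tr}H}{2(d+2)V_d^{2/d}}=\frac{\Gamma^{2/d}(1+d/2)}{2(d+2)\pi}\operatorname{tr}H .$$
Since $\int_0^1(1-\Phi(t))\,\mathrm dt=\int t\,\nu(\mathrm dt)>0$, these constants are finite and we may take $v>0$.

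**Theorem 3.2 (Main theorem)** *Suppose that $f(\mathbf x)>0$ and that (3.1) holds. Then there are standard normal variables $N_n$, defined on the probability space of the sample, such that*
$$f_n(\mathbf x)-f(\mathbf x)=\frac{f(\mathbf x)v}{\sqrt{k_n}}\,N_n+\frac{c(\mathbf x)b}{f^{2/d}(\mathbf x)}\Big(\frac{k_n}n\Big)^{2/d}+\zeta_n,\tag{3.2}$$
*where*
$$\frac{\zeta_n}{k_n^{-1/2}+(k_n/n)^{2/d}}\to0$$
*in probability and in $L^r$ for every $r\ge1$.*

Theorem 3.3 of [2] asserts (3.2) as an identity in distribution, with a remainder that is negligible in probability. It is thus contained in Theorem 3.2. (To have the same normal variable $N$ for all $n$, draw the $n$-th remainder from the conditional law of $\zeta_n$ given $N_n=N$.) The case $r=2$ also yields [2, Theorem 3.4], which reads as follows.

**Theorem 3.3** *Under the assumptions of Theorem 3.2,*
$$\mathbb E[f_n(\mathbf x)-f(\mathbf x)]^2=\frac{f^2(\mathbf x)v^2}{k_n}+\frac{c^2(\mathbf x)b^2}{f^{4/d}(\mathbf x)}\Big(\frac{k_n}n\Big)^{4/d}+\mathrm o\bigg(\frac1{k_n}+\Big(\frac{k_n}n\Big)^{4/d}\bigg).$$
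*If $c(\mathbf x)\ne0$ and*
$$k_n=\bigg\lceil\Big(\frac{d f^{2+4/d}(\mathbf x)v^2}{4c^2(\mathbf x)b^2}\Big)^{\frac d{d+4}}n^{\frac4{d+4}}\bigg\rceil,$$
*the mean square error is asymptotic to*
$$\Big(1+\frac d4\Big)\Big(\frac{4f^{4/d}(\mathbf x)c^2(\mathbf x)v^{8/d}b^2}{d}\Big)^{\frac d{d+4}}n^{-\frac4{d+4}}.$$

## 4 Proofs

We abbreviate
$$a=f(\mathbf x),\qquad c=c(\mathbf x),\qquad \beta=2/d,\qquad h=(k/n)^\beta .$$
A sequence $(W_n)$ is said to have *bounded moments* if $\limsup_n\mathbb E|W_n|^r<\infty$ for every $r\ge1$. By the Minkowski and Cauchy–Schwarz inequalities, sums and products of such sequences have bounded moments. If such a sequence tends to $0$ in probability, then it tends to $0$ in every $L^r$, by uniform integrability.

### 4.1 Two basic lemmas

The first lemma involves no randomness, and the second does not involve $f$.

**Lemma 4.1** *If $a>0$ and (3.1) holds, then*
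$$\frac{F(y)}y-a=(c+\mathrm o(1))\,y^\beta\quad\text{as }y\downarrow0,\tag{4.1}$$
*and there is a constant $C$ such that*
$$\Big|\frac{F(y)}y-a\Big|\le C\,F(y)^\beta\quad\text{for all }y>0.\tag{4.2}$$

**Proof of Lemma 4.1** Over the ball $\|\mathbf z\|\le\rho$, the functions $z_i$ and $z_iz_l$ ($i\ne l$) have average $0$, and $z_i^2$ has average $\rho^2/(d+2)$. Averaging (3.1) with $\rho=(y/V_d)^{1/d}$ gives (4.1).

In particular $F(y)\sim ay$ at $0$, so $F>0$ on $(0,\infty)$. The function $|F(y)/y-a|/F(y)^\beta$ is then continuous on $(0,\infty)$, with limit $|c|/a^\beta$ at $0$ and limit $a$ at infinity. It is therefore bounded. ■

**Lemma 4.2**

*(i) The sequence $nU_k/k$ has bounded moments, and $\max_{j\le k}|nU_j-j|/k\to0$ in probability.*

*(ii) The sequence $\xi_n=\sqrt k\,(L_n-1)/v$ has bounded moments and converges in distribution to the standard normal law. In particular, $L_n$ has bounded moments and tends to $1$ in probability.*

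**Proof of Lemma 4.2** Let $S_j=E_1+\dots+E_j$, where the $E_i$ are independent standard exponential variables. The vector $(S_1,\dots,S_{n+1})$ has density $e^{-s_{n+1}}$ on $\{0<s_1<\dots<s_{n+1}\}$. Conditioning on $S_{n+1}$ shows that $(S_j/S_{n+1})_{j\le n}$ is a vector of uniform order statistics. The lemma only concerns laws, so we may take $U_j=S_j/S_{n+1}$.

(i) The variable $U_k$ has the beta law with parameters $k$ and $n+1-k$. Thus, for every positive integer $r$,
$$\mathbb EU_k^r=\prod_{i=0}^{r-1}\frac{k+i}{n+1+i}\le r!\Big(\frac kn\Big)^r .$$
By the strong law of large numbers, almost surely,
$$\frac{S_{n+1}}n\to1\qquad\text{and}\qquad\frac1k\max_{j\le k}|S_j-j|\to0,\tag{4.3}$$
which gives the second claim.

(ii) Put $w_i=p_i+\dots+p_k=1-\Phi((i-1)/k)$ for $i\le k$, and $w_i=0$ for $i>k$. Then
$$T_n:=\sum_jp_jS_j=\sum_iw_iE_i,\qquad \sum_iw_i=m .$$
Riemann sums of monotone functions converge, so
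$$\frac mk\to\int_0^1(1-\Phi(t))\,\mathrm dt>0\qquad\text{and}\qquad\frac k{m^2}\sum_iw_i^2\to v^2 .$$
Since $L_n=mS_{n+1}/(nT_n)$, we have the identity
$$v\,\xi_n=\frac m{T_n}\,Z_n,\qquad\text{where}\quad Z_n=\sum_{i=1}^{n+1}\alpha_iE_i,\quad\alpha_i=\sqrt k\Big(\frac1n-\frac{w_i}m\Big).\tag{4.4}$$

Consider $Z_n$ first. Its coefficients satisfy $\max_i|\alpha_i|\le\sqrt k/n+\sqrt k/m\to0$, as well as
$$\sum_i\alpha_i=\frac{\sqrt k}n\to0,\qquad\sum_i\alpha_i^2=\frac{k(n+1)}{n^2}-\frac{2k}n+\frac k{m^2}\sum_iw_i^2\to v^2 .$$
Hence, for each fixed real $s$ and $n$ large enough,
$$\log\mathbb Ee^{sZ_n}=-\sum_i\log(1-s\alpha_i)=s\sum_i\alpha_i+\Big(\frac{s^2}2+\mathrm o(1)\Big)\sum_i\alpha_i^2\longrightarrow\frac{s^2v^2}2 .$$
Convergence of moment generating functions on a neighborhood of $0$ implies convergence in distribution [4, Section 30]. So $Z_n/v$ is asymptotically standard normal. It also has bounded moments, because $|z|^r\le r!\,(e^z+e^{-z})$ for positive integers $r$.

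By (4.4) and Slutsky's lemma, it remains to show that $m/T_n$ tends to $1$ and has bounded moments. The limit follows from (4.3), since $|T_n-m|\le\max_{j\le k}|S_j-j|$ and $m/k$ has a positive limit. For the moments, choose $\tau\in(0,1]$ with $\theta:=\nu([\tau,1])>0$, and let $\ell=\lceil\tau k\rceil$. Then $T_n\ge w_\ell S_\ell\ge\theta S_\ell$ and $m\le k\le\ell/\tau$. As $S_\ell$ has a gamma law, for each positive integer $r$ and $\ell>r$,
$$\mathbb E\Big(\frac m{T_n}\Big)^r\le\frac{\ell^r\,\mathbb ES_\ell^{-r}}{(\theta\tau)^r}=\frac{\ell^r}{(\theta\tau)^r(\ell-1)\cdots(\ell-r)}\longrightarrow\frac1{(\theta\tau)^r}.$$
■

### 4.2 Proof of Theorem 3.1

By Lebesgue's differentiation theorem, $F(y)/y\to a$ as $y\downarrow0$ for almost every $\mathbf x$. Fix such a point. The function $F(y)/y$ is then bounded, and hence so is $A_n$.

Let $y_0=\max\{y\ge0:F(y)=0\}$. We have $F(y)/y\to a$ as $y\downarrow y_0$, because $y_0>0$ forces $a=0$. Almost surely, all the $Y_j$ exceed $y_0$. Also $F(Y_k)=U_k\to0$ in probability by Lemma 4.2(i), so $Y_k\to y_0$ in probability. Therefore $A_n\to a$ in probability. By Lemma 4.2(ii), $L_nA_n-a$ has bounded moments and tends to $0$ in probability, hence in every $L^r$. ■

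### 4.3 Proof of Theorem 3.2

Set $B_n=(A_n-a)/h$. The factorization (2.1) gives
$$f_n(\mathbf x)-a=a(L_n-1)+L_n(A_n-a)=\frac{av}{\sqrt k}\,\xi_n+h\,L_nB_n .\tag{4.5}$$

*The Gaussian term.* Let $G_n$ be the distribution function of $\xi_n$, and $\Psi$ that of the standard normal law. The function $G_n$ is continuous, because $\sum_jp_jU_j$ is a nonzero linear form in a random vector that has a density. Thus
$$N_n=\Psi^{-1}(G_n(\xi_n))$$
is standard normal. By Lemma 4.2(ii), the nondecreasing functions $\Psi^{-1}\circ G_n$ converge to the identity pointwise, hence uniformly on compact intervals. Since $(\xi_n)$ is tight, $\xi_n-N_n\to0$ in probability.

*The bias term.* By the definition of $A_n$,
$$B_n=\frac{\sum_jp_jY_j\,\big(F(Y_j)/Y_j-a\big)}{h\sum_jp_jY_j}.\tag{4.6}$$
Inequality (4.2) gives $|B_n|\le C(nU_k/k)^\beta$. So $B_n$ has bounded moments, by Lemma 4.2(i).

To find its limit, note that $Y_k\to0$ in probability, since $F(Y_k)=U_k\to0$ in probability and $F$ is positive and nondecreasing on $(0,\infty)$. Hence (4.1) applies to $Y_1,\dots,Y_k$ simultaneously, and in particular $\max_{j\le k}|aY_j/U_j-1|\to0$ in probability. Put
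$$\eta_j=\frac{anY_j}k=\frac{aY_j}{U_j}\cdot\frac{nU_j}k .$$
By Lemma 4.2(i), $\sup_{0<t\le1}|\eta_{\lceil tk\rceil}-t|\to0$ in probability. Consequently, for $s=1$ and $s=1+\beta$,
$$\sum_jp_j\eta_j^s=\int_{(0,1]}\eta_{\lceil tk\rceil}^s\,\nu(\mathrm dt)\to\int t^s\,\nu(\mathrm dt)\quad\text{in probability}.$$
Inserting (4.1) into (4.6), we obtain
$$B_n=\frac{c+\mathrm o_{\mathbb P}(1)}{a^\beta}\cdot\frac{\sum_jp_j\eta_j^{1+\beta}}{\sum_jp_j\eta_j}\to\frac{cb}{a^\beta}\quad\text{in probability}.$$

*The remainder.* By (4.5), identity (3.2) holds with
$$\zeta_n=\frac{av}{\sqrt k}\,\big(\xi_n-N_n\big)+h\,\Big(L_nB_n-\frac{cb}{a^\beta}\Big).$$
Both expressions in parentheses tend to $0$ in probability and have bounded moments. They therefore tend to $0$ in every $L^r$, which proves the theorem. ■

### 4.4 Proof of Theorem 3.3

Let $M_n$ be the sum of the first two terms on the right-hand side of (3.2). As $N_n$ is standard normal,
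$$\mathbb EM_n^2=\frac{a^2v^2}k+\frac{c^2b^2}{a^{2\beta}}\,h^2 .$$
Theorem 3.2 gives $\mathbb E\zeta_n^2=\mathrm o(1/k+h^2)$, and the same bound holds for $\mathbb E|M_n\zeta_n|$ by the Cauchy–Schwarz inequality. Expanding $\mathbb E(M_n+\zeta_n)^2$ proves the first assertion.

For the stated choice of $k_n$, the second term of $\mathbb EM_n^2$ is asymptotic to $d/4$ times the first. The mean square error is then asymptotic to $(1+d/4)a^2v^2/k_n$, and substituting the value of $k_n$ gives the second assertion. ■
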